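# Exact Boltzmann Neurons for Recurrent Networks with Stochastic Connections

Claude

*Autonomous unpublished manuscript*

**Abstract:** In Zhao's recurrent stochastic binary network a neuron sees its weights only through random bits. We ask how many bits it must read from each connection, per update, to make the network an exact and fast Boltzmann sampler for all symmetric weights. The network is fully connected and sequential. Its $n\ge4$ neurons share one randomized rule, symmetric in the connections and under sign reversal. We show that the stationary distribution is a Markov random field for all weights if and only if detailed balance holds for all weights, and that the majority rule fails this test. For the couplings $\operatorname{artanh}(\gamma\beta w_{ij}/\sqrt{n-1})$, with $\gamma$ fixed and $n$ large, there are three regimes. With one bit, every exact rule is exponentially slow in $\sqrt n$. With two bits, exactness costs a constant factor, which cannot be removed. With any fixed number $k\ge3$ of bits, an exact rule asymptotically attains the flip probability of the penalty method for Gaussian noise of known variance, and no exact $k$-bit rule does asymptotically better. For $\gamma\le1$, three bits give a spectral gap at least $1-o(1)$ times that of the Boltzmann machine with the same couplings.

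**Key words:** stochastic binary network; detailed balance; Markov random field; Boltzmann machine; penalty method

A stochastic connection replaces a real weight by a stream of random bits. Zhao [1] built the recurrent stochastic binary network (RSBN) from such connections and from neurons that take a majority vote. He argued that its stationary distribution is close to a Boltzmann-Gibbs distribution, and showed that it is a Markov random field provided that detailed balance holds. Departures from equilibrium have since been noted in synaptic sampling machines [2] and in logit learning over noisy links [3]. It is natural to ask whether the connections make such errors unavoidable, or whether a better neuron could remove them.

The closest earlier work concerns Monte Carlo sampling with noisy energies. The penalty method of Ceperley and Dewing [4] is exact for Gaussian noise of known variance, and approximate when the variance is estimated. Ball, Fink and Bowler [5] treat other error laws, which must also be known. The linear rule of Kennedy and Kuti [6] needs the estimated acceptance probability to stay in $[0,1]$. Pseudo-marginal methods [7] carry an estimate from step to step. Bernoulli factories [8,9] and Poisson estimators [10,11] use a random, unbounded number of samples. A clocked neuron has a fixed number of fresh bits, and their noise is neither Gaussian nor of known variance.

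In this paper we keep the connections of the fully connected RSBN and let its updating mechanism vary. We first characterize the mechanisms that are exact for all symmetric weights. We then determine how often they can flip when the couplings are of order $n^{-1/2}$, as in [1]. The main result is an exact mechanism for large networks that reads three bits per connection and asymptotically loses nothing against the ideal penalty method. To our knowledge, no earlier rule combines exactness with this flip probability for a fixed sample of unknown variance. The construction relies on observing the many small connections separately.

## 1 Definition

The network has $n\ge4$ neurons with states $S_i=\pm1$, and we put $d=n-1$. The weights $w_{ij}=w_{ji}$ lie in $[-1,1]$, and the control parameter $\beta$ lies in $[0,1)$. The connection between $i$ and $j$ emits signs with mean $\beta w_{ij}$. All emitted signs are independent. A connection of weight zero emits fair signs.

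**Definition 1.** A *$k$-bit mechanism* is a function $F:\{-1,1\}^{d\times k}\to[0,1]$ that is not identically zero and is invariant under permutations of the $d$ rows. At each step a neuron $i$ is chosen uniformly. It reads $k$ fresh signs $W_{ij}^{(1)},\dots,W_{ij}^{(k)}$ from each connection, forms the array $Y_{jr}=W_{ij}^{(r)}S_iS_j$, and reverses its state with probability $F(Y)$.

The function $F$ does not depend on $w$ or $\beta$. We count the bits read, and do not restrict the arithmetic inside a neuron. The majority rule of [1] has $k=1$ and $F=\frac12(1-\operatorname{sgn}\sum_jY_j)$.

Write $E_x$ for expectation when the entries of $Y$ are independent and those of row $j$ have mean $x_j$. The flip probability of neuron $i$ is
$$p(x)=E_xF(Y),\qquad x_j=\beta w_{ij}S_iS_j .$$
This is a symmetric polynomial of degree at most $k$ in each variable, positive on $(-1,1)^d$. The chain is therefore irreducible. Its stationary distribution $q$ is unique and positive, and $q(-S)=q(S)$.

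**Definition 2.** A mechanism is *exact with gain* $a\in(0,1)$ if, for all $w$ and $\beta$,
$$q(S)\propto\prod_{i<j}(1+a\beta w_{ij}S_iS_j)\propto\exp\sum_{i<j}\operatorname{artanh}(a\beta w_{ij})\,S_iS_j. \tag{1}$$

In asymptotic statements $a=\gamma/\sqrt d$, with $\gamma>0$ and $k$ fixed. For small weights, the approximation in [1] corresponds to $\gamma=0.8495$. We write
$$h(x)=\sum_j\operatorname{artanh}(ax_j),\qquad g(t)=\min(1,e^{-2t}).$$
For the distribution (1), the Boltzmann machine flips with probability $1/(1+e^{2h})$ and the Metropolis rule with probability $g(h)$. Both need to know the weights.

## 2 Detailed Balance and Markov Random Fields

We call $q$ a Markov random field if the conditional law of each $S_i$, given all other states, depends only on the $S_j$ with $w_{ij}\ne0$. Theorem 2 of [1] derives this property from detailed balance. The converse fails for general spin dynamics [12]. It does hold for a mechanism that has to serve all weights. Put $\ell(t)=p(t,0,\dots,0)$.

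**Theorem 1.** For a $k$-bit mechanism the following are equivalent.

(a) The stationary distribution is a Markov random field for all $w$ and $\beta$.

(b) Detailed balance holds for all $w$ and $\beta$.

(c) $p(x)\prod_j\ell(-x_j)=p(-x)\prod_j\ell(x_j)$ for all $x$.

When they hold, $q(S)\propto\prod_{i<j}\ell(-\beta w_{ij}S_iS_j)$.

*Proof.* Identity (c) is the detailed balance equation for the stated distribution, so it implies (b) and the last assertion. Under (b), reversing $S_i$ multiplies $q$ by $p(x)/p(-x)$. This involves only $S_i$ and its neighbours, which gives (a).

Assume (a). Take $u\in(-1,1)^d$, let $\beta w_{nj}=u_j$, and let the weights among neurons $1,\dots,d$ be zero. These neurons are independent given $S_n$. With $y_j=S_nS_j$, sign symmetry gives
$$q(S)\propto\prod_j(1+\tau_jy_j).$$
The $\tau_j$ are rational functions of $u$, because $q$ is the unique solution of a linear system with polynomial coefficients. Neuron $j\le d$ flips with probability $\ell(u_jy_j)$. Neuron $n$ flips with probability $p(uy)$, where $uy=(u_jy_j)_j$. The stationarity equation is therefore
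$$\sum_jc_jy_j\prod_{l\ne j}(1+\tau_ly_l)=p(uy)\prod_j(1+\tau_jy_j)-p(-uy)\prod_j(1-\tau_jy_j), \tag{2}$$
where $c_j=(1-\tau_j)\ell(-u_j)-(1+\tau_j)\ell(u_j)$. The right side is odd in $y$. Hence the coefficient of $y_iy_j$ on the left vanishes:
$$c_i\tau_j+c_j\tau_i=0\qquad(i\ne j).$$

Suppose that no $\tau_j$ vanishes identically. Then all of them are nonzero on a dense set of $u$. There, any two of the numbers $c_j/\tau_j$ have sum zero. Since $d\ge3$, every $c_j$ is zero, so
$$\frac{1+\tau_j}{1-\tau_j}=\frac{\ell(-u_j)}{\ell(u_j)}.$$
Taking $y=(1,\dots,1)$ in (2) gives (c) on the dense set, and hence everywhere.

Otherwise all the $\tau_j$ vanish identically, by symmetry. Then (2) gives
$$p(u)-p(-u)=\sum_j\big(\ell(-u_j)-\ell(u_j)\big).$$
Taking $u=(t,0,\dots,0)$ shows that $\ell$ is even. So $p$ is even, and (c) holds again. □

The distribution (1) is a Markov random field. By Theorem 1, a mechanism is therefore exact with gain $a$ if and only if
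$$p(x)\prod_j(1+ax_j)=p(-x)\prod_j(1-ax_j),\quad\text{that is,}\quad p(x)=e^{-2h(x)}p(-x). \tag{3}$$
We will use three consequences.

- If $p(x)$ is $\prod_j(1-ax_j)$ times an even function, the mechanism is exact.
- The polynomial $p$ of an exact mechanism vanishes on each hyperplane $x_j=1/a$.
- The ratio of two positive solutions of (3) is even, so it suffices to compare them at one of $x$ and $-x$.

**Corollary 1.** Suppose that the new state of a neuron does not depend on its old state, that is, $F(Y)+F(-Y)=1$. If the conditions of Theorem 1 hold, then $q$ is uniform for all weights. The majority rule satisfies none of the conditions.

*Proof.* We have $p(x)+p(-x)=1$, so $\ell=(1-m)/2$ with $m$ an odd polynomial. Condition (c) gives
$$p(t,t,0,\dots,0)=\frac{(1-m(t))^2}{2(1+m(t)^2)}.$$
The left side is a polynomial and the right side is bounded on $\mathbb R$. Both are thus constant and equal to $1/2$. Hence $m=0$ and $q$ is uniform. For the majority rule, $m(t)=t\,E\operatorname{sgn}(1+R)$, where $R$ is a sum of $d-1$ fair signs, and this expectation is positive. □

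## 3 One-Bit Neurons

**Theorem 2.** Let a one-bit mechanism satisfy the conditions of Theorem 1, with $q$ nonuniform for some weights. Then
$$F(Y)=C\prod_j(1-aY_j),\qquad 0<|a|\le1,\quad 0<C\le(1+|a|)^{-d},$$
and $q$ is given by (1). For all weights, a step of the stationary chain changes the state with probability at most $(1+|a|)^{-d}$.

*Proof.* The function $\ell$ is affine, nonconstant, and nonnegative on $[-1,1]$. So $\ell(t)=\ell(0)(1-at)$ with $0<|a|\le1$, which gives (1). By (c), $p$ is divisible by every $1-ax_j$. Since $p$ is multilinear, it is a constant $C$ times their product. On sign vectors $p=F$, and $F\le1$ gives the bound on $C$.

Put $P_\pm=\prod_j(1\pm ax_j)$. Given the states of the other neurons, the stationary flip probability is
$$\frac{2CP_+P_-}{P_++P_-}\le C\sqrt{P_+P_-}\le C.\qquad\square$$

For $a=1$ the neuron waits until all its inputs disagree with it, like the equality node of stochastic decoders [13]. The slowness of such products is known for the two-coin algorithm [9]. Theorem 2 shows that one bit leaves no alternative. Its bound is $e^{-(\gamma+o(1))\sqrt n}$. For $\gamma=0.8495$ and $n=4827$, the number of neurons used in [1], the bound is below $10^{-25}$.

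## 4 Two-Bit Neurons

A second bit removes the exponential loss. Put $\alpha=\operatorname{artanh}a$. The update is as follows.

(1) If the two entries of row $j$ agree, the row issues a veto with probability $2a^2/(1+a^2)$. Otherwise it reports their common value $u_j$.

(2) If the entries differ, the row reports $u_j=\pm1$ with probability $(1\pm a)^2/(2+2a^2)$.

(3) If there is a veto, the neuron keeps its state. Otherwise it flips with probability $g(\alpha\sum_ju_j)$.

The rows make their choices independently. Applying a Metropolis step to tilted auxiliary variables is an idea from [10,14], and early rejection that preserves reversibility appears in [15].

**Theorem 3.** This mechanism is exact with gain $a$, for every $n\ge4$ and $a\in(0,1)$. For all $x\in[-1,1]^d$,
$$p(x)\ge c\,g(h(x)),\qquad c=\Big(\frac{1-a^2}{1+a^2}\Big)^de^{-\alpha\sqrt d}.$$
For $a=\gamma/\sqrt d$, the constant $c$ tends to $e^{-2\gamma^2-\gamma}$.

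*Proof.* Row $j$ reports $u\in\{-1,1\}$ with probability
$$\Big(\frac{1+ux_j}2\Big)^2\frac{1-a^2}{1+a^2}+\frac{1-x_j^2}2\,\frac{(1+au)^2}{2(1+a^2)}=\frac{(1-ax_j)(1+au)}{1+a^2}\cdot\frac{1+ux_j}2 .$$
Let $U$ be a sum of independent signs with means $x_j$. Since $1+au=\sqrt{1-a^2}\,e^{\alpha u}$,
$$p(x)=\frac{(1-a^2)^{d/2}}{(1+a^2)^d}\;Ee^{-\alpha|U|}\;\prod_j(1-ax_j).$$
The expectation is even in $x$, so the mechanism is exact.

The function $g(h(x))$ also satisfies (3), so we may assume $EU\le0$. Jensen's inequality gives
$$Ee^{-\alpha|U|}\ge e^{-\alpha|EU|-\alpha\sqrt d},$$
$$\prod_j(1-ax_j)=(1-a^2)^{d/2}Ee^{-\alpha U}\ge(1-a^2)^{d/2}e^{\alpha|EU|}.$$
Thus $p(x)\ge c\ge c\,g(h(x))$. □

The next bound shows that some loss is unavoidable.

**Theorem 4.** Every exact $k$-bit mechanism with gain $a$ satisfies, for $x\in[-1,1]^d$,
$$p(x)\le\prod_j(1-b_j),\qquad b_j=\Big(\frac{a(1-|x_j|)}{1+a}\Big)^k .$$

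*Proof.* For real $t$, let $\mu_t(y)=\prod_{r=1}^k(1+ty_r)/2$. This is a signed measure of total mass one on $\{-1,1\}^k$. For all real $x$,
$$p(x)=\sum_YF(Y)\prod_j\mu_{x_j}(Y_j).$$
Since $p$ vanishes whenever a coordinate equals $1/a$, expanding the following product shows that
$$p(x)=\sum_YF(Y)\prod_j(\mu_{x_j}-b_j\mu_{1/a})(Y_j).$$
Now $b_j|\mu_{1/a}(y)|\le((1-|x_j|)/2)^k\le\mu_{x_j}(y)$. So the $j$-th factor is a nonnegative measure of mass $1-b_j$. The result follows from $F\le1$. □

Take $k=2$ and all $x_j=-d^{-1/4}$. Then $h(x)\to-\infty$, and the Boltzmann machine flips with probability tending to one. An exact two-bit neuron flips with probability at most $e^{-\gamma^2}+o(1)$. For general $k$, the exponent in Theorem 4 at this point is of order $da^k=\gamma^kd^{1-k/2}$. The obstruction therefore first disappears at $k=3$.

## 5 Three-Bit Neurons

Let $\bar Y_j$ be the average of row $j$. The natural estimate $a\sum_j\bar Y_j$ of the field has variance
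$$s(x)^2=\frac{a^2}k\sum_j(1-x_j^2)\le\frac{\gamma^2}k .$$
If this estimate were exactly Gaussian with mean $h$, and if $s$ were known, the penalty method [4] would flip with probability
$$\Psi(h,s)=E\,g(h+s^2+sZ)=e^{-h-s^2/2}\,Ee^{-|h+sZ|}, \tag{4}$$
where $Z$ is standard normal. The second form follows from $g(t)=e^{-t-|t|}$ by completing the square. It shows that $\Psi(h(x),s(x))$ satisfies (3), and that $\Psi(0,s)=2P(Z>s)$.

**Theorem 5.** Fix $k\ge3$ and $\gamma>0$. For all sufficiently large $d$ there is an exact $k$-bit mechanism with gain $a=\gamma/\sqrt d$ whose flip probability is
$$p^*(x)=\big(1+O(d^{-1/6})\big)\,\Psi(h(x),s(x)),$$
uniformly in $x\in[-1,1]^d$.

*Proof.* We first construct a function whose expectation satisfies (3) exactly. We then show that it can be scaled to a probability, and finally compute its mean. Constants depend only on $k$ and $\gamma$.

*Exactness.* For a row $y$, let $\langle\cdot\rangle$ denote the average over all permutations of its entries. For $\zeta\in\mathbb C$ put
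$$A_\zeta(y)=\Big\langle(1-ay_3)\Big(1+\zeta ay_1+\frac{a^2}2(\zeta^2+1)y_1y_2+\frac{a^2}{4k}(\zeta^2-1)(y_1-y_2)^2\Big)\Big\rangle .$$
With $\varepsilon=d^{-1/6}$, define
$$G(Y)=\frac1\pi\int_{-\infty}^\infty e^{-(\varepsilon\theta)^4}\prod_jA_{i\theta}(Y_j)\,\frac{d\theta}{1+\theta^2}. \tag{5}$$
Encoding detailed balance by an even transform follows [5]. The factors $A_\zeta$ take the place of the known error law used there.

The function $G$ is invariant under row permutations. It is real, because $A_{-i\theta}=\overline{A_{i\theta}}$. Independence of the three entries gives $E_xA_\zeta(Y_j)=(1-ax_j)B_\zeta(x_j)$, where
$$B_\zeta(t)=1+\zeta at+\frac{a^2}2(\zeta^2+1)t^2+\frac{a^2}{2k}(\zeta^2-1)(1-t^2).$$
Since $B_\zeta(-t)=B_{-\zeta}(t)$, the substitution $\theta\mapsto-\theta$ shows that $E_xG$ is $\prod_j(1-ax_j)$ times an even function. So $E_xG$ satisfies (3).

*Positivity.* Let $\omega(y)=\frac12\langle(y_1-y_2)^2\rangle$ be the sample variance of a row, and put
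$$t(y)=a\bar y+\frac{a^2}k\omega(y),\qquad T=\sum_jt(Y_j).$$
We claim that, for every array $Y$,
$$|G(Y)-g(T)|\le C_0\,\varepsilon\,g(T). \tag{6}$$

Work in the strip $|\operatorname{Re}\zeta|\le2$ and write $z=\zeta-1$. Using $\langle y_1y_2\rangle=\bar y^2-\omega/k$, the coefficient of $a^2$ in $A_\zeta(y)$ is
$$\frac{z^2}2\Big(\bar y^2-\frac\omega k\Big)+\frac{z^2+2z}{2k}\,\omega=\frac{z^2\bar y^2}2+\frac{z\omega}k .$$
The coefficient of $a$ is $z\bar y$. Therefore
$$A_\zeta(y)=1+zt(y)+\tfrac12z^2t(y)^2+O\big(a^3(1+|\zeta|)^2\big).$$
For every complex $v$, Taylor's formula gives $|e^v-1-v-v^2/2|\le|v|^3e^{|\operatorname{Re}v|}/6$. The real part of $zt(y)$ is bounded in the strip. Hence, throughout the strip,
$$|e^{-zt(y)}A_\zeta(y)-1|\le Ca^3(1+|\zeta|)^3 .$$
Put $r=\varepsilon(1+|\zeta|)$. As $da^3=\gamma^3\varepsilon^3$, multiplying over the rows gives
$$\Big|e^{-zT}\prod_jA_\zeta(Y_j)-1\Big|\le e^{Cr^3}-1 .$$

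In the strip, $\operatorname{Re}\zeta^4\ge\frac12(1+|\zeta|)^4-C$, so $|e^{-(\varepsilon\zeta)^4}|\le Ce^{-r^4/2}$. Also $e^{-(\varepsilon\zeta)^4}=1+O(r^4)$ for $r\le1$. It follows that the entire function
$$R(\zeta)=e^{-(\varepsilon\zeta)^4}e^{-zT}\prod_jA_\zeta(Y_j)-1$$
satisfies $|R(\zeta)|\le C\min(1,r^3)$ in the strip. We can rewrite (5) as
$$G(Y)=\frac{e^{-T}}{\pi i}\int_{\operatorname{Re}\zeta=0}e^{\zeta T}\,\frac{1+R(\zeta)}{1-\zeta^2}\,d\zeta .$$
The term $1$ contributes $e^{-T-|T|}=g(T)$, by the Fourier transform of the Cauchy density.

For the term $R$, move the line to $\operatorname{Re}\zeta=-2$ if $T\ge0$, and to $\operatorname{Re}\zeta=2$ otherwise. This is allowed because the integrand decays like $|\operatorname{Im}\zeta|^{-2}$. The single pole crossed contributes $g(T)R(\mp1)=O(\varepsilon^3)g(T)$. The new line contributes at most
$$Ce^{-T-2|T|}\int_{-\infty}^\infty\frac{\min(1,\varepsilon^3(3+|\theta|)^3)}{1+\theta^2}\,d\theta\le C\varepsilon\,g(T),$$
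as is seen by splitting the integral at $|\theta|=1/\varepsilon$. This proves (6).

Once $C_0\varepsilon<1$, the function $F^*=G/(1+C_0\varepsilon)$ takes values in $(0,1]$. It is an exact mechanism, and $p^*(x)=(1+O(\varepsilon))E_xg(T)$.

*The flip probability.* We use the following normal approximation [16, Chapter 3]. If $X_j$ are independent and centred with total variance $s^2>0$, and $f$ is $L$-Lipschitz, then for an absolute constant $C$,
$$\Big|Ef\Big(\sum_jX_j\Big)-Ef(sZ)\Big|\le CLs^{-2}\sum_jE|X_j|^3. \tag{7}$$
Take $X_j=a(\bar Y_j-x_j)$. Since $|X_j|\le2a$, the right side is $O(La)$. If $s=0$ the left side is zero.

The sum $k^{-1}a^2\sum_j\omega(Y_j)$ has mean $s^2$ and variance $O(1/d)$. Also $a\sum_jx_j=h+O(d^{-1/2})$. As $g$ is $2$-Lipschitz,
$$E_xg(T)=\Psi(h,s)+O(d^{-1/2}).$$
For $h\le0$ we have $\Psi(h,s)\ge\Psi(0,s)\ge2P(Z>\gamma/\sqrt k)$, so this error is also a relative error. The ratio $p^*/\Psi$ is even, which covers $h>0$. □

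The proof does not require the samples to be binary. Suppose that each connection emits independent samples from its own unknown law on $[-1,1]$, with mean $\beta w_{ij}$. Estimate (6) uses only $|Y_{jr}|\le1$. In $B_\zeta$ and $s^2$, the quantity $1-x_j^2$ becomes the variance of connection $j$, which a flip does not change. So the same $F^*$ is exact for all such laws at once, with the same formula for its flip probability.

## 6 Exact RSBNs and Boltzmann Machines

Ceperley and Dewing conjectured that their rule is nearly optimal for Gaussian noise, and [5] derives it as the optimum by a transform argument. We now show that it bounds every exact mechanism, however the mechanism uses its bits. The proof passes to a Gaussian limit in the manner of Le Cam's local asymptotic theory.

**Theorem 6.** Fix $k\ge1$ and $\gamma>0$. As $d\to\infty$,
$$p(x)\le(1+o(1))\,\Psi(h(x),s(x)),$$
uniformly over $x\in[-1,1]^d$ and over exact $k$-bit mechanisms with gain $\gamma/\sqrt d$.

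*Proof.* Suppose that $p(x)/\Psi\ge1+\delta$ along a sequence of mechanisms and points with $d\to\infty$, for some $\delta>0$. The ratio is even, so we may assume $h(x)\le0$. Pass to a subsequence on which $h(x)\to h_0\in[-\infty,0]$ and $s(x)\to s_0$. If $h_0=-\infty$ or $s_0=0$, then $\Psi\to1$, contradicting $p\le1$. So $h_0$ is finite and $s_0>0$.

Let $X=a\sum_j(\bar Y_j-x_j)$ and fix $\theta\in\mathbb R$. Reweighting the law of $Y$ by $e^{\theta X}$ keeps the entries independent and changes their means to
$$x_j^\theta=\frac{x_j+\tanh(\theta a/k)}{1+x_j\tanh(\theta a/k)}=x_j+\frac{\theta a}k(1-x_j^2)+O(a^2).$$
Thus $h(x^\theta)\to h_0+\theta s_0^2$. Equation (3) at $x^\theta$ reads
$$E_x[F(Y)e^{\theta X}]=e^{-2h(x^\theta)}E_x[F(-Y)e^{\theta X}]. \tag{8}$$

By (7), $X$ converges in law to $N(0,s_0^2)$, whose density we call $\varphi$. The measures $B\mapsto E_x[F(\pm Y)\mathbf 1_{X\in B}]$ are dominated by the law of $X$. Along a further subsequence they converge weakly to measures with densities $f_\pm\varphi$, where $0\le f_\pm\le1$. Hoeffding's bound $E_xe^{\theta X}\le e^{\theta^2\gamma^2/(2k)}$ holds for every $\theta$, so their Laplace transforms converge too.

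Passing to the limit in (8), and using uniqueness of Laplace transforms, we get
$$f_+(t)\varphi(t)=e^{-2h_0}f_-(t+2s_0^2)\,\varphi(t+2s_0^2)\quad\text{for almost every }t.$$
Since $\varphi(t+2s_0^2)=e^{-2t-2s_0^2}\varphi(t)$ and $f_\pm\le1$, it follows that $f_+(t)\le g(h_0+s_0^2+t)$. Hence $p(x)\to\int f_+\varphi\le\Psi(h_0,s_0)$, a contradiction. □

The following inequality compares this optimum with a neuron that knows its weights.

**Lemma 1.** If $s^2\le1/3$, then $\Psi(h,s)\ge1/(1+e^{2h})$ for all real $h$.

*Proof.* The case $s=0$ is clear. Let $m_1$ be $e^{-s^2/2}$ times the density of $N(0,s^2)$, and let $m_2=\frac12\operatorname{sech}^3$. Then
$$e^h\Psi(h,s)=\int e^{-|h+u|}m_1(u)\,du,\qquad\frac{e^h}{1+e^{2h}}=\int e^{-|h+u|}m_2(u)\,du .$$
The first identity is (4). The second holds because both sides are bounded solutions of $f-f''=\operatorname{sech}^3$.

The functions $\rho_i(u)=2\cosh(u)\,m_i(u)$ are probability densities on $(0,\infty)$. There,
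$$(\log(\rho_1/\rho_2))'=-u/s^2+3\tanh u\le0,$$
so $\rho_1$ is stochastically smaller than $\rho_2$. The two integrals are the means, under $\rho_1$ and $\rho_2$, of
$$\frac{e^{-|h+u|}+e^{-|h-u|}}{2\cosh u}.$$
This function equals $e^{-|h|}$ for $u\le|h|$ and $e^{-u}\cosh h/\cosh u$ for $u\ge|h|$. It is nonincreasing, so the first mean is at least the second. □

**Corollary 2.** Fix $k\ge3$ and $\gamma>0$. Uniformly in $w$ and $\beta$, the spectral gap of the mechanism of Theorem 5 is at least $1-o(1)$ times that of every exact $k$-bit mechanism with the same gain. If also $k\ge3\gamma^2$, it is at least $1-O(n^{-1/6})$ times that of the sequential Boltzmann machine with distribution (1).

*Proof.* We use the standard comparison of reversible chains [17]. All these chains are reversible for the same $q$. Each gap is the infimum, over $f$ of variance one, of
$$\frac1{2n}\sum_{S,i}q(S)\,p_i(S)\,\big(f(S^i)-f(S)\big)^2,$$
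where $S^i$ is $S$ with neuron $i$ reversed and $p_i(S)$ is its flip probability. Theorems 5 and 6 and Lemma 1 compare these sums term by term. □

For $\gamma=0.8495$ and large $n$, the exact networks compare with the Boltzmann machine as follows.

- With one bit, the stationary flip probability is exponentially small in $\sqrt n$.
- With two bits, every flip probability can be made at least $0.1$ times that of the Boltzmann machine. Some must be below $0.49$ times it.
- With three bits, every flip probability can be made at least $1-o(1)$ times that of the Boltzmann machine. At zero weights it tends to about $0.62$, against $0.5$.

## 7 Conclusions

Stochastic connections do not prevent exact Boltzmann sampling. A neuron with a fixed number of bits must, however, use its own state. In large fully connected networks with the couplings (1) and gain of order $n^{-1/2}$, exactness has an exponential cost with one bit per connection, a constant cost with two, and a vanishing cost with three or more.

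Theorem 1 concerns all weights at once, and does not classify the individual weight matrices for which the majority rule is reversible. We have not determined the best constant for two bits, or the smallest network for which the three-bit formula is a valid probability.
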